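# SELF-LOCKING MULTI-BIAS ACTIVATIONS: THE STEP SIZE CAPS THE NUMBER OF KNOTS AT EVERY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spline activation can start with arbitrarily many distinct knots and lose almost all of them during training. AdamW is known to preserve a tie between equal-coefficient branches of a multi-bias ReLU unit. We prove that online training with weight decay creates such ties in polynomial time, from every initialization, and we bound how many knots survive. Inside any network whose backpropagated errors are regular and noisy, AdamW with step size $\gamma$ leaves $O(\gamma^{-1/2})$ classes of equal-coefficient knots in expectation after $\gamma^{-3/2}$ steps, whatever the branch count $K$. No later sample distinguishes two knots of one class, and their distance decays exponentially. For SGD on strongly convex regression, we determine the exact exponent. At most $O(\gamma^{-1/3})$ classes remain after $\gamma^{-2}$ steps, while a unit smaller by a logarithmic factor can keep all its knots for superpolynomial time. The collapse occurs even when training starts at a stable equilibrium of the noiseless dynamics. All results concern the discrete algorithms, with no diffusion or infinite-width approximation.

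## 1 INTRODUCTION

Breaking a symmetry at initialization helps only if training does not restore it. Anonymous (2027) study activations that sum $K$ shifted ReLUs of one preactivation. They observe that AdamW never separates equal-coefficient branches that start at the same knot, and they give a function-preserving initialization with distinct knots. Their experiments also show knot utilization falling as $K$ grows. This leaves a basic question open: if all knots start apart, how many can the optimizer keep apart?

We show that the answer is bounded in terms of the step size. Two branches of one unit see different gradients only when a sample falls between their knots. A gap is therefore perturbed at a rate proportional to its length, as a population is by births and deaths. Small gaps die out by chance, and weight decay makes their extinction permanent. The loss has little power to prevent this, because its mean gradient stretches neighboring gaps by almost the same factor.

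The comparison with noiseless training is sharp. For a parabolic target, $K$ equally spaced knots form a stable equilibrium of population gradient descent at every $K$. With sampled gradients, this configuration persists when $K$ is slightly below $\gamma^{-1/3}$, and collapses when $K$ is far above it.

Our contributions are:

1. We prove a ceiling of $O(\gamma^{-1/2})$ knots for AdamW, momentum SGD, and sign descent. The surrounding network enters only through regularity conditions on its error signal (Theorem 1).
2. We lower the ceiling to $O(\gamma^{-1/3})$ for SGD on strongly convex targets, without assuming that training converges (Theorem 2).
3. We prove that the exponent $1/3$ is optimal (Theorem 3).
4. We deduce an approximation floor for the learned knots that neither a larger $K$ nor refitted coefficients can remove (Corollary 2).

## 2 MULTI-BIAS TRAINING AND LOCKED CLASSES

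**Definition.** A multi-bias ReLU unit is $f(z)=\sum_k a_k(z-t_k)_+$, where the knot $t_k$ is the negative of the branch bias. We follow $K$ branches with a common fixed coefficient $a>0$. Negative coefficients are handled by reversing the sign of the error, so an alternating-sign unit consists of two such families.

Let $\mathcal F_n$ be the history through step $n$. That step draws $B$ pairs $(z_{n,i},\delta_{n,i})$, independent with law $P_n$ given $\mathcal F_{n-1}$. Here $z$ is the preactivation and $\delta\in[-\bar\delta,\bar\delta]$ is the derivative of the sample loss with respect to the unit's output. Put

$$G_n(x)=\frac1B\sum_{i=1}^B\delta_{n,i}\mathbf 1\{z_{n,i}>x\},\qquad G_n^k=G_n(t_{k,n-1}).$$

The gradient for knot $k$ is $-aG_n^k$. Knots start in a compact interval $J$ and follow

$$t_{k,n}=\operatorname{clip}_J\!\big(\rho\,t_{k,n-1}+\gamma\,\Psi_n(G_1^k,\dots,G_n^k)\big),\qquad \rho=1-\gamma\lambda,\tag{1}$$

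where $\lambda>0$ is the weight decay. Clipping never acts if $J=[-R,R]$ with $R\ge\sup_n\|\Psi_n\|_\infty/\lambda$, so unconstrained training is included.

**The optimizer.** Fix $\Lambda\ge1$ and $\beta\in(0,1)$. We use two conditions on the maps $\Psi_n:[-\bar\delta,\bar\delta]^n\to\mathbb R$.

- **(O1)** $|\Psi_n|\le\Lambda$. If two input sequences agree after entry $r$, their values under $\Psi_n$ differ by at most $\Lambda\beta^{n-r}$.
- **(O2)** Changing entry $r$ from $-u$ to $u>0$ lowers no $\Psi_n$ and raises $\Psi_r$ by at least $u/\Lambda$.

AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) has $\Psi_n=\hat m_n/(\sqrt{\hat v_n}+\epsilon/a)$, where $\hat m_n$ and $\hat v_n$ are the bias-corrected averages of the inputs and their squares. Entries up to $r$ carry total weight at most $\beta_1^{n-r}$ and $\beta_2^{n-r}$ in these averages. This gives (O1) with any $\beta\ge\max(\beta_1,\sqrt{\beta_2})$. A sign flip leaves $\hat v_n$ unchanged, which gives (O2). The constant $\Lambda$ depends on $\bar\delta$, $\beta_1$ and the fixed ratio $\epsilon/a>0$. SGD, momentum SGD, and sign descent also satisfy both conditions.

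**The rest of the network.** Everything else enters through $P_n$, which may depend on the whole past. We use the following almost-sure conditions.

- **(P1)** $P_n(z\in I)\le\Lambda|I|$ for every interval $I\subset J$.
- **(P2)** $P_n$ has a density $p_n$ with $\int|p_n(z,\delta)-p_n(z',\delta)|\,d\delta\le\Lambda|z-z'|$ for $z,z'\in J$, and $\|p_{n+1}-p_n\|_{L^1}\le\Lambda\gamma$.
- **(P3)** $p_n\ge1/\Lambda$ on $J\times[-1/\Lambda,1/\Lambda]$, and $P_n(z<\min J)\ge1/\Lambda$.

Throughout, $c,C>0$ depend only on $\Lambda,\beta,\bar\delta,\lambda,B,J$. They never depend on $K$, $\gamma$, $n$, or the initialization. We assume that $\gamma$ is below such a constant, and in particular that $\rho\ge(1+\beta)/2$.

**Locked classes.** A step *separates* two branches if one of its samples activates exactly one of them. Two branches are *locked at time $n$* if no later step separates them. This is an equivalence relation, and $N_n$ denotes its number of classes.

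For a pair $j,k$, let $H_r$ indicate that step $r$ separates it. Define

$$\omega_n=\sum_{r\le n}\beta^{n-r}H_r,\qquad d_n=|t_{j,n}-t_{k,n}|+\frac{2\Lambda\gamma}{1-\beta}\,\omega_n,\qquad w=\frac{\gamma\lambda}{4B\Lambda}.$$

Set $W_n=1-e^{-d_n/w}$ if $d_n\le1/(2B\Lambda)$, and $W_n=1$ otherwise. The next lemma adapts the rare-disagreement mechanism studied by Zhao et al. (2026) to optimizers with memory.

**Lemma 1 (Nearby knots can lock).** *Assume (O1) and (P1).*

*(a) If $H_n=0$, then $d_n\le\rho d_{n-1}$.*

*(b) $W_n$ is a supermartingale. Given $\mathcal F_n$, the pair fails to be locked at time $n$ with probability at most $W_n$.*

*(c) For each $\eta>0$ there is $c_\eta>0$ such that $\mathbb E[W_{n+m}\mid\mathcal F_n]\le(1-c_\eta)W_n$ whenever $W_n\le1-\eta$ and $m\ge1/(\gamma\lambda)$.*

*Proof.* By (O1), the two values of $\Psi_n$ differ by at most $\Lambda\omega_n$. If $H_n=0$, then $\omega_n=\beta\omega_{n-1}$. Part (a) follows because clipping is 1-Lipschitz and $\beta(1+\frac{1-\beta}2)\le\rho$.

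Suppose $d_n\le1/(2B\Lambda)$. By (a) and (P1), the conditional probability of no separation in the next $m$ steps is at least

$$\prod_{i=0}^{m-1}(1-B\Lambda\rho^id_n)\ge\exp\Big(-\frac{(1-\rho^m)d_n}{2w}\Big).$$

On that event $d_{n+m}\le\rho^md_n$, so

$$\mathbb E[1-W_{n+m}\mid\mathcal F_n]\ge\exp\Big(-\frac{(1+\rho^m)d_n}{2w}\Big).$$

These bounds prove (b), which is trivial when $W_n=1$. In (c) we have $\rho^m\le1/2$, and $(1-e^{-3x/4})/(1-e^{-x})$ stays below a constant less than one for $0<x\le\log(1/\eta)$. □

By (a), the knots at time $n+m$ lie in $N_n$ intervals of length $C\rho^m$. Thus $N_n$ bounds the number of knots visible at exponentially fine resolution.

## 3 A SQUARE-ROOT CEILING FOR ADAMW

**Theorem 1 (Width-independent ceiling).** *Assume (O1), (O2) and (P1)–(P3). For every $K$, every initialization, and every $n\ge1$,*

$$\mathbb EN_n\le C\Big(\frac1{\sqrt\gamma}+\frac1{\gamma^2n}\Big).$$

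Lemma 1 alone gives $O(1/\gamma)$, the number of samples seen while weight decay halves a gap. The improvement comes from gaps much longer than a step.

Consider three knots with gaps $g_1,g_2$ and span $L$. A sample in the span lands in gap $i$ with probability close to $g_i/L$, and the optimizer's total response has almost the same law for both gaps. The fraction $g_1/L$ therefore behaves like a neutral allele frequency, which is absorbed in about $L/\gamma^2$ steps. Measured by entropy, the progress per step is of order $\gamma^2/L$, with an error of order $\gamma L$. Over $M$ disjoint triples these sum to at least $c\gamma^2M^2$ and at most $C\gamma$. Noise wins once $M$ exceeds $C\gamma^{-1/2}$. Appendices A.1 and A.2 give the proof.

**An example with uniform constants.** Let a frozen backbone output a fixed number of features with a nondegenerate Gaussian law. Add the outputs of one multi-bias unit per feature, each with coefficients $\pm1/K$, at most $2K$ branches, and knots trained by (1). Let the label be a Lipschitz function of the features plus independent Gaussian noise $\zeta$, and use the log-cosh loss.

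Then $\delta=\tanh(e-\zeta)$, where the residual $e$ is Lipschitz and locally bounded uniformly in $K$, and changes by $O(\gamma)$ per step. Shifting a Gaussian changes its law in total variation by at most a constant times the shift. Hence (P1)–(P3) hold in each channel, for every compact $J$, with constants independent of $K$.

## 4 A CUBE-ROOT THRESHOLD IN CONVEX REGRESSION

Let $z$ be uniform on $J=[-1,0]$, with label $f^*(z)+\zeta$. The noise is independent and centered, with $|\zeta|\le\Lambda$ and variance at least $1/\Lambda$. We take $\Lambda\ge1+\lambda$ and call a $C^2$ target *admissible* if

$$|f^*|,\ |f^{*\prime}|\le\Lambda,\qquad 1/\Lambda\le f^{*\prime\prime}\le\Lambda.$$

We train $f(z)=a\sum_{k=1}^K(z-t_k)_+$, with $0<a\le1/K$, on the squared loss. The update is (1) with $B=1$, $\Psi_n=G_n^k$, and $\delta=e(z)-\zeta$, where $e=f-f^*$. This is online SGD with the usual mean-field learning rate $\gamma/a$. Conditions (O1) and (P1) hold, and the others are not needed.

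### 4.1 ABOVE THE THRESHOLD: COLLAPSE

**Theorem 2 (Cube-root ceiling).** *For every admissible target, every $K$, every initialization, and every $n\ge1$,*

$$\mathbb EN_n\le C\Big(\frac1{\gamma^{1/3}}+\frac1{\gamma^2n}+\frac1{\gamma n^{1/3}}\Big).$$

*In particular, $\mathbb EN_n\le C\gamma^{-1/3}$ for all $n\ge\gamma^{-2}$.*

The proof replaces the ratio of two gaps by the cross-ratio of four knots. An affine residual moves the knots by an infinitesimal Möbius map, which preserves cross-ratios. To first order, only the curvature of the residual matters. Convexity gives that curvature a definite sign, apart from the branches between the outer knots. Appendix A.3 shows that noise overcomes those branches when their total coefficient is below $c\gamma^{1/3}$.

### 4.2 BELOW THE THRESHOLD: SURVIVAL

**Theorem 3 (Survival of equally spaced knots).** *Let $K\ge3$, $a=h=1/(K+1)$, $t_{k,0}=-1+kh$, and*

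$$f^*(z)=\tfrac12\big(z+1-\tfrac h2\big)^2-\tfrac{h^2}{24}+\lambda.$$

*(a) For every $K$, the initialization is a linearly stable fixed point of the update with population gradients.*

*(b) If $\gamma K^3\log^8K\le c$, then under SGD every knot stays within $h/4$ of its initial position through step $T$, except with probability at most*

$$2KT^2\exp\Big(-\frac c{\gamma K^3\log^8K}\Big).$$

Appendix A.4 gives the proof. Part (a) shows that the loss and the weight decay do not force the collapse in this example. Sampling noise does.

**Corollary 1 (The exponent is $1/3$).** *Fix $p\ge2$ and let $n=\lceil\gamma^{-p}\rceil$. For sufficiently small $\gamma$, the supremum of $\mathbb EN_n$ over all units, initializations, and admissible targets satisfies*

$$\frac{c\,\gamma^{-1/3}}{\log^4(1/\gamma)}\le\sup\mathbb EN_n\le C\gamma^{-1/3}.$$

*Proof.* The upper bound is Theorem 2. In Theorem 3 take $K=\lfloor\gamma^{-1/3}/\log^4(1/\gamma)\rfloor$ and $T=2n$. With probability tending to one, the knots at time $2n$ are at least $h/2$ apart. Knots locked at time $n$ would be within $C\rho^n<h/2$, so $N_n=K$. □

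### 4.3 A FLOOR THAT MORE BRANCHES CANNOT REMOVE

**Corollary 2 (Reachability gap).** *Let $n\ge\gamma^{-2}$. With probability at least $0.9$, every linear spline whose knots are those at time $2n$ has $L^2(J)$ distance at least $c\gamma^{2/3}$ from $f^*$. In contrast, $K$ equally spaced knots achieve error $O(K^{-2})$.*

*Proof.* By Markov's inequality, $N_n\le C\gamma^{-1/3}$ with probability at least $0.9$. On that event, every such spline is affine on at most $N_n+1$ intervals of total length at least $1/2$. On an interval of length $l$, strong convexity forces squared error at least $cl^5$. The total squared error is therefore at least $c(N_n+1)^{-4}$. Linear interpolation gives the last claim. □

## 5 SCOPE OF THE CEILING

The theorems need fresh samples, a constant step size, a ReLU base, and positive weight decay on the knots. Their constants are not optimized, and the proofs give exponential dependence on $B$ and $1/\lambda$. The exponent $1/3$ is proved optimal only in the setting of Section 4. We do not know whether $1/2$ is optimal in Theorem 1.

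Learned coefficients are covered only under sign descent. There the knot update does not depend on $|a_k|$, so a branch follows (1) for as long as its coefficient keeps its sign.

The nested recipe of Anonymous (2027) uses AdamW with learned coefficients, finite datasets, and no bias decay. We therefore do not claim to explain their measured knot counts. Our results apply to their fixed-sign family under the conditions above, where no initialization avoids the ceiling.

## 6 RELATED WORK

**Symmetry locks and stochastic collapse.** Anonymous (2027) prove that an initial tie persists. Chen et al. (2023) give local conditions under which a diffusion model of SGD is attracted to sets of identical neurons. Ramachandran & Sra (2026) study successive collapses as a percolation process. Closest to our mechanism, Zhao et al. (2026) bound the time SGD needs to separate nearby ReLU neurons through the cumulative probability of sampling an input that distinguishes them. Lemma 1 uses that idea. What we add is a global count: well-separated knots reach the locking distance in polynomial time, and the number left obeys a width-independent power law.

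**Effective width.** Shevchenko et al. (2022) and Liang et al. (2026) show that wide ReLU networks trained on finite datasets use finitely many kinks or neuron directions. Those bounds depend on the dataset. Qiao et al. (2024) use the step size to bound a weighted total variation at stable minima, which does not limit the number of distinct knots. Our data distribution is continuous, and the noiseless dynamics can keep all $K$ knots. Mean-field limits (Mei et al., 2018; Chizat & Bach, 2018) describe horizons of order $1/\gamma$ steps, shorter than those on which our ceilings are reached.

**Proof techniques.** Coalescence in rough one-dimensional random flows goes back to Harris (1984). Entropy is the classical absorption-time function of the Wright–Fisher diffusion (Ewens, 2004). Cross-ratio distortion is a standard tool of interval dynamics (de Melo & van Strien, 1993). Our treatment of optimizer memory is a form of the perturbed test function method (Kushner, 1984).

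## 7 CONCLUSION

Under online training with weight decay, the symmetry lock of a multi-bias unit arises from every initialization once the unit has enough branches. AdamW keeps $O(\gamma^{-1/2})$ equal-coefficient knots under general regularity conditions. For SGD on convex regression, the largest sustainable number is $\gamma^{-1/3}$ up to logarithmic factors. Beyond these counts, added branches do not give the unit more knots. The cases of zero weight decay and of AdamW with learned coefficients remain open.

## A PROOFS

### A.1 From encounters to locked classes

This subsection uses only (O1) and (P1). A knot moves by at most $C\gamma$ per step. Fix a large constant $\Gamma>2C$, whose size is determined in A.2 and A.3. Since $\omega_n\le1/(1-\beta)$, there is a constant $p_0>0$ such that

$$|t_{j,n}-t_{k,n}|\le\Gamma\gamma\quad\Longrightarrow\quad W_n\le1-p_0.\tag{2}$$

**Tuples.** Fix $b\in\{3,4\}$. At a time $s$, suppose the branches are partitioned into $Q$ groups with one representative each, chosen $\mathcal F_s$-measurably. Sort the representatives by position and set aside the first and last. Cut the others into $M=\lfloor(Q-2)/b\rfloor$ disjoint consecutive tuples of size $b$.

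A tuple *stops* at the first time $n\ge s$ at which one of its members is within $\Gamma\gamma$ of a branch outside that member's group. Before then it is *active*. Let $\tau$ be the first time at which at least $M/4$ tuples have stopped.

Up to and including its stopping time, no member of a tuple passes a branch from another group. It is also never clipped, because it stays more than $\Gamma\gamma$ inside the two set-aside representatives while active. Active tuples therefore have gaps above $\Gamma\gamma$ and span disjoint intervals. If $M'$ of them have spans $L$, then

$$\sum L\le|J|,\qquad\sum\frac1L\ge\frac{M'^2}{|J|}.\tag{3}$$

**Lemma 2 (Counting locks).** *Let $\mathcal T(x)$ be either $\gamma^{-2}x^{-1}$ or $\gamma^{-2}x^{-1}+\gamma^{-3}x^{-3}$, and let $M_0\ge1$. Suppose that $\mathbb E[\tau-s\mid\mathcal F_s]\le C\mathcal T(M)$ for every such construction with $M\ge M_0$. Then there is a constant $C'$ such that $\mathbb EN_n\le u$ whenever $u\ge C'M_0$ and $n\ge C'\mathcal T(u)$.*

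*Proof.* Give each pair of branches the weight $W_n$, and let $V_n$ be one plus the weight of a minimum spanning tree. As a minimum of supermartingales, $V_n$ is a supermartingale. The count $N_n$ is at most one plus the number of tree edges that are not locked, so $\mathbb EN_n\le\mathbb EV_n$. Joining the initial knots in order gives $V_0\le1+|J|/w\le C/\gamma$.

We claim that, for $x\ge20M_0$ and $m\ge C\mathcal T(x)+1/(\gamma\lambda)$,

$$\mathbb E[V_{s+m}\mid\mathcal F_s]\le(1-c)V_s\quad\text{on }\{V_s\ge x\}.\tag{4}$$

Put $\eta=p_0/256$. Call an edge of a minimum tree at time $s$ *light* if its weight is at most $1-\eta$. Let $\Sigma$ be the total light weight, and let the groups be the $Q$ components formed by the light edges. Then

$$(1-\eta)Q+\Sigma\le V_s\le Q+\Sigma.$$

If $\Sigma\ge V_s/2$, keep the same tree and apply Lemma 1(b,c). This gives (4).

Otherwise $Q\ge V_s/2\ge10$ and $M\ge Q/8\ge x/16\ge M_0$. By Markov's inequality, $\tau\le s+m$ with conditional probability at least $1/2$. When a tuple stops, record one pair of branches responsible. View the pair as an edge between groups, and keep it unless it closes a cycle with edges already kept. By time $\tau$ the recorded edges touch at least $M/4\ge Q/32$ groups, so at least $Q/64$ edges have been kept.

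At time $s+m$, complete the light edges and the kept edges to a spanning tree. This tree has $Q-1$ edges between groups, each of weight at most one. By (2) and optional sampling, each kept edge saves at least $p_0$ in expectation. The expected light weight does not increase. Hence

$$\mathbb E[V_{s+m}\mid\mathcal F_s]\le Q+\Sigma-\frac{p_0Q}{128}\le V_s-\eta Q,$$

which proves (4).

If $\mathbb EV_s\ge2x$, then $\mathbb E[V_s;V_s\ge x]\ge\mathbb EV_s/2$, so (4) gives $\mathbb EV_{s+m}\le(1-c/2)\mathbb EV_s$. Set $u_j=u(1-c/2)^{-j}$. The mean of $V$ passes from at most $u_{j+1}$ to at most $u_j$ within $C\mathcal T(u_j)+C/\gamma$ steps. Only levels $u_j\le C/\gamma$ are needed, and at those levels $1/\gamma\le C\mathcal T(u_j)$. The total time is a geometric sum bounded by $C'\mathcal T(u)$. □

### A.2 Proof of Theorem 1

Take $b=3$. Label the members of a triple $0,1,2$ from left to right. For $i=1,2$, let $g_{i,n}=t_{i,n}-t_{i-1,n}$, and let $H_n^i,\omega_n^i$ refer to the pair $(i-1,i)$.

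**Step 1: charge each separation its total effect.** For $r\le m$ define

$$D^i_{r,m}=\Psi_m(G_1^{i-1},\dots,G_{r-1}^{i-1},G_r^i,\dots,G_m^i)-\Psi_m(G_1^{i-1},\dots,G_r^{i-1},G_{r+1}^i,\dots,G_m^i).$$

The sum over $r\le m$ telescopes to $\Psi_m(G^i)-\Psi_m(G^{i-1})$. By (O1), $|D^i_{r,m}|\le\Lambda\beta^{m-r}H_r^i$. Put

$$\hat g_{i,n}=g_{i,n}+\gamma\sum_{r\le n<m}\rho^{n-m}D^i_{r,m},\qquad R_n^i=\sum_{m\ge n}\rho^{n-1-m}D^i_{n,m}.$$

These quantities depend on the future. Since $\beta/\rho\le2\beta/(1+\beta)<1$, they satisfy $|\hat g_{i,n}-g_{i,n}|\le C\gamma\omega_n^i$ and $|R_n^i|\le CH_n^i$. If the triple is active at time $n-1$, then (1) gives

$$\hat g_{i,n}=\rho\,(\hat g_{i,n-1}+\gamma R_n^i).\tag{5}$$

In Steps 2 and 3, condition on $\mathcal F_{n-1}$ and assume the triple is active at time $n-1$. Write $x_0<x_1<x_2$ for its knots and $g_1,g_2$ for its gaps at that time. Put $L=g_1+g_2$ and $\omega=\omega^1_{n-1}+\omega^2_{n-1}$. Let $\mathcal E_i$ be the event that exactly one sample of step $n$ lies in $(x_0,x_2]$, and that it lies in gap $i$.

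**Step 2: the two gaps respond alike.** We show that there are $\mathcal F_{n-1}$-measurable $\mu_1,\mu_2$, the same for both gaps, with $\mu_2\ge c$ and

$$\mathbb E\big[(R_n^i)^q;\mathcal E_i\big]=g_i\big(\mu_q+O(L+\omega)\big),\qquad q=1,2.\tag{6}$$

For a sequence $\mathbf y=(y_m)_{m>n}$, define the bounded function

$$\mathcal R(U,u;\mathbf y)=\sum_{m\ge n}\rho^{n-1-m}\big[\Psi_m(G^0_{<n},U,y_{n+1},\dots,y_m)-\Psi_m(G^0_{<n},U+u,y_{n+1},\dots,y_m)\big].$$

On $\mathcal E_i$, let $\delta$ be the error of the sample in the span, and let $U=G_n(x_2)$. Then $G_n^i=U$ and $G_n^{i-1}=U+\delta/B$. By (O1), replacing the past of branch $i-1$ by that of branch $0$ costs $O(\omega)$. Thus

$$R_n^i=\mathcal R\big(U,\delta/B;(G_m^i)_{m>n}\big)+O(\omega).$$

Let $\nu$ be the law of $G_n(x_0)$ given $\mathcal F_{n-1}$. For $m>n$, we have $|t_{i,m-1}-x_0|\le L+C\gamma(m-n)$ and $\gamma\le L$. By (P1) and (P2), the law of $G_m^i$ given $\mathcal F_{m-1}$ is within $C(m-n)L$ of $\nu$ in total variation.

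Given $\mathcal F_n$, we may therefore couple $(G_m^i)_{m>n}$ with an i.i.d. sequence $\mathbf y$ of law $\nu$ so that they disagree by index $m$ with probability at most $C(m-n)^2L$. Term $m$ of $\mathcal R$ is $O((\beta/\rho)^{m-n})$. Hence, on $\mathcal E_i$,

$$\mathbb E[(R_n^i)^q\mid\mathcal F_n]=F_q(U,\delta)+O(L+\omega),\qquad F_q(U,\delta)=\mathbb E_{\mathbf y}\,\mathcal R(U,\delta/B;\mathbf y)^q.$$

Let $\bar F_q(\delta)$ be the expectation, over the other $B-1$ samples, of $F_q(U,\delta)$ times the indicator that they all miss the span. Then

$$\mathbb E[F_q(U,\delta);\mathcal E_i]=B\int_{x_{i-1}}^{x_i}\!\int p_n(z,\delta)\bar F_q(\delta)\,d\delta\,dz.$$

By (P2), this proves (6) with $\mu_q=B\int p_n(x_0,\delta)\bar F_q(\delta)\,d\delta$.

It remains to bound $\mu_2$ below. By (P3), the other samples all lie to the left of $J$ with probability at least $\Lambda^{1-B}$, and then $U=0$. By (O2), $\mathcal R(0,-u;\mathbf y)-\mathcal R(0,u;\mathbf y)\ge u/\Lambda$ for $u>0$. So $F_2(0,\delta)+F_2(0,-\delta)\ge c\delta^2$, and (P3) gives $\mu_2\ge c$.

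**Step 3: entropy drifts.** Let

$$\Phi(g_1,g_2)=\frac{g_1}L\log\frac{g_1}L+\frac{g_2}L\log\frac{g_2}L\in[-\log2,0].$$

This function is scale invariant, and $\partial_1\Phi=g_2L^{-2}\log(g_1/g_2)$. Direct differentiation gives

$$\sum_ig_i\partial_i\Phi=0,\qquad\sum_ig_i\partial_i^2\Phi=\frac1L.\tag{7}$$

Since $g_1g_2|\log(g_1/g_2)|\le L^2$, it also gives

$$|\partial_i\Phi|\le\frac C{g_i},\quad|\partial_i\partial_j\Phi|\le\frac C{g_ig_j},\quad|\partial_i^2\Phi|\le\frac C{g_iL},\quad|\partial_i^3\Phi|\le\frac C{g_i^2L}.$$

By (5), the increment $\Delta\Phi=\Phi(\hat g_n)-\Phi(\hat g_{n-1})$ equals $\Phi(\hat g_{n-1}+\gamma R_n)-\Phi(\hat g_{n-1})$. For large $\Gamma$, all these arguments are within a factor two of $(g_1,g_2)$ in each coordinate.

In particular $|\Delta\Phi|\le C\gamma\sum_iH_n^i/g_i$. The probability that gap $i$ receives a sample and the span receives at least two is $O(g_iL)$. Such batches contribute $O(\gamma L)$ to $\mathbb E\Delta\Phi$.

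On $\mathcal E_i$, only $R_n^i$ can be nonzero. Moving the base point from $\hat g_{n-1}$ to $g$ and expanding gives

$$\Delta\Phi=\gamma R_n^i\,\partial_i\Phi(g)+\tfrac12(\gamma R_n^i)^2\,\partial_i^2\Phi(g)+O\Big(\frac{\gamma\omega}{g_i}+\frac{\gamma^3}{g_i^2L}\Big).$$

Now use (6), (7), $\mathbb P(\mathcal E_i)\le Cg_i$, and $g_i\ge\Gamma\gamma$. The terms containing $\mu_1$ cancel, leaving

$$\mathbb E\Delta\Phi\ge\Big(\frac{\mu_2}2-\frac C\Gamma\Big)\frac{\gamma^2}L-C\gamma(L+\omega).\tag{8}$$

Here $C$ does not depend on $\Gamma$. Choose $\Gamma$ so that the first bracket is at least a positive constant.

**Step 4: sum over triples.** If $s\le n-1<\tau$, at least $3M/4$ triples are active at time $n-1$. Their gaps have been disjoint since time $s$, so each later step has placed samples in at most $B$ of them. Over these triples,

$$\sum\omega\le\frac{B+2M\beta^{n-1-s}}{1-\beta}.$$

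Sum (8) over active triples and over $s<n\le\tau\wedge T$, using (3). The events selecting the terms are $\mathcal F_{n-1}$-measurable. For each triple the selected increments telescope pathwise to at most $\log2$, so $\hat g$ need not be adapted. We obtain

$$M\log2\ge(c\gamma^2M^2-C\gamma)\,\mathbb E[\tau\wedge T-s\mid\mathcal F_s]-C\gamma M.$$

For $M\ge C\gamma^{-1/2}$, letting $T\to\infty$ gives $\mathbb E[\tau-s\mid\mathcal F_s]\le C/(\gamma^2M)$. Lemma 2 completes the proof. □

### A.3 Proof of Theorem 2

Take $b=4$ and $M\ge C\gamma^{-1/3}$, with $C$ large.

**Step 1: select sparse quadruples.** While a quadruple is active, a branch strictly inside its span was either there at time $s$ or belongs to the group of one of its outer members. Summed over all quadruples, the coefficients of these candidate branches total at most $2Ka\le2$. So for at least $M/2$ quadruples the candidates have total coefficient at most $4/M$. Call those quadruples *sparse*. Before $\tau$, at least $M/4$ sparse quadruples are active.

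Condition on the past, and fix an active sparse quadruple $x_0<x_1<x_2<x_3$ with gaps $g_1,g_2,g_3$ and span $L\le1$. Put $A=g_1+g_2$ and $A'=g_2+g_3$. Its cross-ratio satisfies

$$\chi=\frac{g_1g_3}{AA'},\qquad1-\chi=\frac{g_2L}{AA'}.$$

**Step 2: compute one step.** The sample lands in gap $i$ with probability $g_i$. Apart from the common factor $\rho$, which does not affect $\chi$, it adds $X=-\gamma\delta/\rho$ to that gap. Set $\alpha=X/(A+X)$ and $\alpha'=X/(A'+X)$. For the three gaps respectively, $\Delta\chi/\chi$ equals

$$\frac{g_2}{g_1}\alpha,\qquad-\alpha-\alpha'+\alpha\alpha',\qquad\frac{g_2}{g_3}\alpha'.\tag{9}$$

Let $\mathbb E_i$ denote expectation given that the sample lands in gap $i$. Then

$$\mathbb E\Delta\chi=\chi g_2\big[(\mathbb E_1-\mathbb E_2)\alpha+(\mathbb E_3-\mathbb E_2)\alpha'+\mathbb E_2(\alpha\alpha')\big].$$

The function $\alpha-X/A$ has derivative $O(\gamma/A^2)$ in $X$. The residual $e$ is $C$-Lipschitz, so with the same noise the values of $X$ in gaps 1 and 2 differ by $O(\gamma A)$. Writing $\bar e_i$ for the mean of $e$ on gap $i$, we get

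$$(\mathbb E_1-\mathbb E_2)\alpha=\frac\gamma\rho\,\frac{\bar e_2-\bar e_1}A+O(\gamma^2/A),$$

and likewise for $\alpha'$. Both $g_2/A$ and $g_2/A'$ are at most $1-\chi$. Therefore

$$\mathbb E\Delta\chi=\chi g_2\Big[\frac\gamma\rho S+\mathbb E_2(\alpha\alpha')\Big]+O\big(\gamma^2\chi(1-\chi)\big),\qquad S=\frac{\bar e_2-\bar e_1}A+\frac{\bar e_2-\bar e_3}{A'}.\tag{10}$$

**Step 3: use convexity.** If $v'=-e$, then $S=L\,v[x_0,x_1,x_2,x_3]$, where the brackets denote a divided difference. The B-spline formula (Curry & Schoenberg, 1966) states that

$$v[x_0,x_1,x_2,x_3]=\frac16\int\mathsf B\,dv'',$$

where $\mathsf B$ is a continuous probability density that vanishes outside $(x_0,x_3)$ and is at most $3/L$. Here $dv''$ is $f^{*\prime\prime}(z)\,dz$ minus a mass $a$ at each knot. For a sparse quadruple this gives

$$\frac L{6\Lambda}-\frac2M\le S\le\frac{\Lambda L}6.$$

The noise variance is bounded below and $\delta$ is bounded, so $\mathbb E_2(\alpha\alpha')$ lies between $c\gamma^2/(AA')$ and $C\gamma^2/(AA')$. If $S<0$, then $L<12\Lambda/M$, and the bracket in (10) is at least $-4\gamma/M+c\gamma^2M^2$. This is nonnegative because $\gamma M^3$ is large. The bracket is thus nonnegative in all cases, and

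$$-C\gamma^2(1-\chi)\le\mathbb E\Delta\chi\le C\chi\Big(\gamma L+\frac{\gamma^2}L\Big).\tag{11}$$

For large $\Gamma$, the numbers $\alpha,\alpha'$ are small and have the same sign. So (9) also gives

$$\mathbb E(\Delta\chi)^2\ge c\gamma^2\chi^2\Big[\frac{g_2^2}{g_1A^2}+g_2\Big(\frac1A+\frac1{A'}\Big)^2+\frac{g_2^2}{g_3A'^2}\Big]=c\gamma^2\chi^2(1-\chi)\Big(\frac1{g_1}+\frac1{g_3}\Big).$$

Since $1/g_1+1/g_3\ge2/\sqrt{g_1g_3}\ge2/(L\sqrt\chi)$, we conclude that

$$\mathbb E(\Delta\chi)^2\ge c\gamma^2\chi^{3/2}(1-\chi)/L.\tag{12}$$

**Step 4: apply a convex test function.** For $0<\theta\le1/2$, define $\phi$ on $(0,1)$ by

$$\phi''(\chi)=\chi^{-3/2}(1-\chi)^{-1},\qquad\phi(\theta^2)=\phi'(\theta^2)=0.$$

Then $0\le-\chi\phi'\le3\theta$ for $\chi\le\theta^2$, and $0\le(1-\chi)\phi'\le2/\theta$ for $\chi\ge\theta^2$. Also $0\le\phi\le C/\theta$.

For large $\Gamma$, one step changes $\chi$ and $1-\chi$ by at most a factor two. Taylor's formula, (11) and (12) now give

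$$\mathbb E\Delta\phi\ge\frac{c\gamma^2}L-C\theta\Big(\gamma L+\frac{\gamma^2}L\Big)-\frac{C\gamma^2}\theta.$$

Take $\theta=c'\min(1,\gamma M^2)$ with $c'$ small. By (3), the sum over active sparse quadruples before $\tau$ is at least

$$c\gamma^2M^2-C\theta\gamma-C\gamma^2M/\theta.$$

The choice of $c'$ absorbs the second term. The third is absorbed because $M\theta=c'\min(M,\gamma M^3)$ is large. So the sum is at least $c\gamma^2M^2$, with a smaller $c$. The increments total at most $CM/\theta$, and therefore

$$\mathbb E[\tau-s\mid\mathcal F_s]\le\frac C{\gamma^2M\theta}\le C\Big(\frac1{\gamma^2M}+\frac1{\gamma^3M^3}\Big).$$

Lemma 2 completes the proof. □

### A.4 Proof of Theorem 3

All vector and operator norms in this subsection are $\ell^\infty$ norms. Put $t_{K+1}=0$, $u_{K+1}=0$, and, for $1\le k\le K$,

$$g_k=t_{k+1}-t_k,\qquad u_k=\frac{t_k-t_{k,0}}h,\qquad\xi_k=\frac{g_k}h-1=u_{k+1}-u_k.$$

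Then $u=-\mathsf S\xi$, where $(\mathsf S\xi)_k=\sum_{i\ge k}\xi_i$. Define

$$\mathsf H=\mathsf S^\top\mathsf S-\tfrac1{12}I,\qquad\varepsilon=\gamma h^2,\qquad\mathsf P=I-\varepsilon\mathsf H,\qquad\kappa=\gamma/h^3,\qquad\ell=\log K.$$

**Step 1: the drift.** While the knots are ordered and unclipped, a step sends $g_k$ to $\rho g_k-\gamma\delta\mathbf 1\{t_k<z\le t_{k+1}\}$. Its conditional mean increment is $-\gamma g_k(\bar e_k+\lambda)$. On gap $k$,

$$e(z)+\lambda=-\tfrac12\big(z+1-(k+\tfrac12)h\big)^2+\tfrac{h^2}{24}-h^2\sum_{j\le k}u_j.$$

Averaging over the gap gives

$$-(\bar e_k+\lambda)=h^2\Big[-(\mathsf H\xi)_k+\frac{\xi_k^2}{24}+\frac{(u_k+u_{k+1})^2}8\Big].\tag{13}$$

For $1\le q\le K$ let $\vartheta_q=(2q-1)\pi/(2K+1)$, and set

$$\psi_q(k)=\frac{2\sin(k\vartheta_q)}{\sqrt{2K+1}},\qquad\tilde\psi_q(k)=\frac{2\cos((k-\frac12)\vartheta_q)}{\sqrt{2K+1}},\qquad\sigma_q=\frac1{2\sin(\vartheta_q/2)}.$$

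The $\psi_q$ are orthonormal. Summing the trigonometric series gives $\mathsf S\psi_q=\sigma_q\tilde\psi_q$ and $\mathsf S^\top\tilde\psi_q=\sigma_q\psi_q$. The eigenvalues $\sigma_q^2-1/12$ of $\mathsf H$ therefore lie in $[1/6,h^{-2}]$. By (13), $\xi=0$ is a fixed point of the population update. Its linearization $\mathsf P$ has spectrum in $(0,1)$, which proves (a).

**Step 2: a deterministic estimate.** Every partial sum $\sum_{q\le Q}\psi_q\psi_q^\top$ or $\sum_{q\le Q}\tilde\psi_q\psi_q^\top$ has norm at most $C\ell$. Indeed, its $(k,i)$ entry is a combination of real or imaginary parts of two geometric sums

$$\frac2{2K+1}\sum_{q\le Q}e^{\mathrm ib\vartheta_q},\qquad b=i\pm k\ \text{ or }\ b=i\pm(k-\tfrac12).$$

Each has modulus at most $C/(1+\operatorname{dist}(b,(2K+1)\mathbb Z))$.

By Abel summation, inserting nonnegative unimodal weights into either full sum gives norm at most $C\ell$ times the largest weight. The functions $\mu(1-\varepsilon\mu)^{j-1}$ and $(\mu+1/12)^{1/2}\mu(1-\varepsilon\mu)^{j-1}$ are log-concave on $[1/6,h^{-2}]$, hence unimodal. Bounding their maxima gives, for $j\ge1$,

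$$\|\mathsf{HP}^{j-1}\|\le\frac{C\ell\,e^{-\varepsilon j/12}}{h^2+\varepsilon j},\qquad\|\mathsf{SHP}^{j-1}\|\le\frac{C\ell\,e^{-\varepsilon j/12}}{(h^2+\varepsilon j)^{3/2}}.\tag{14}$$

From now on, subscripts on vectors denote time, and paths are extended by zero to negative times. Define

$$[Y]_n=\max\Big\{\frac{\|Y_r-Y_{r'}\|}{h+\sqrt{\varepsilon(r-r')}}:\ r'<r\le n,\ \varepsilon(r-r')\le1\Big\}.$$

Splitting a long time interval into pieces gives $\|Y_n-Y_{n-j}\|\le C[Y]_n(h+\sqrt{\varepsilon j})(1+\varepsilon j)$.

Let $Z_n=\xi_n+\varepsilon\sum_{r<n}\mathsf H\xi_r$, so that $\xi_n=\mathsf P\xi_{n-1}+Z_n-Z_{n-1}$. Solving this recursion and summing by parts,

$$\xi_n=\sum_{j\ge1}\varepsilon\,\mathsf{HP}^{j-1}(Z_n-Z_{n-j}).$$

Apply (14) to $\mathsf S\xi_n$, and to the difference of this formula at two times. Since $\sum_j\varepsilon(1+\varepsilon j)e^{-\varepsilon j/12}/(h^2+\varepsilon j)\le C\ell$, we obtain

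$$\Xi_n:=\max_{r\le n}\|u_r\|+[\xi]_n\le C\ell^2[Z]_n.\tag{15}$$

**Step 3: a large displacement needs a large martingale.** Let $\eta=c_0\ell^{-2}$ with $c_0$ small, and let $\tau$ now be the first time at which $\Xi_n>\eta$. The hypothesis of (b) makes $\kappa\ell^8$ as small as we wish. One step increases $\Xi$ by at most $C\gamma/h^2\le C\kappa$, so $\Xi_\tau\le2\eta$ when $\tau$ is finite. Through time $\tau$, the knots are ordered and unclipped.

Put $y=\log(1+\xi)$ coordinatewise. Before $\tau$, each gap increment is $O(\gamma)$ and has conditional second moment $O(\gamma^2h)$. Note that $\gamma^2/h=\varepsilon\kappa$ and $\|\xi\|\le2\|u\|$. Expanding the logarithm and using (13), we get for $n\le\tau$

$$y_n-y_{n-1}=-\varepsilon\mathsf H\xi_{n-1}+\varepsilon\,O(\eta^2+\kappa)+\mathcal M_n-\mathcal M_{n-1}.$$

Here $\mathcal M$ is a martingale, started at zero and stopped at $\tau$. Its coordinate increments are at most $C\kappa h^2$ in absolute value and have conditional variance at most $C\varepsilon\kappa$.

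It follows that $Z$ is the sum of $\xi-y$, $\mathcal M$, and a path with increments $\varepsilon\,O(\eta^2+\kappa)$. The derivative of $x-\log(1+x)$ is $O(|x|)$ near zero, so $[\xi-y]_\tau\le C\eta^2$. Thus (15) gives

$$\eta<C\ell^2\big([\mathcal M]_\tau+\eta^2+\kappa\big).$$

For small $c_0$ and small $\kappa\ell^8$, this forces $[\mathcal M]_\tau\ge c_1\ell^{-4}$.

**Step 4: concentration.** Freedman (1975) proves that a martingale with increments bounded by $b$ and total conditional variance at most $v$ moves by at least $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Apply this to one coordinate of $\mathcal M$ over $j$ steps, with

$$v=C\varepsilon\kappa j,\qquad b=C\kappa h^2,\qquad x=c_1\ell^{-4}\big(h+\sqrt{\varepsilon j}\big).$$

The probability is at most $2\exp(-c/(\kappa\ell^8))$. A union bound over $K$ coordinates and at most $T^2$ time intervals gives

$$\mathbb P(\tau\le T)\le2KT^2\exp\big(-c/(\kappa\ell^8)\big).$$

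On $\{\tau>T\}$, we have $\|u_n\|\le\eta\le1/4$ for all $n\le T$. Since $\kappa\le8\gamma K^3$, this proves (b). □
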